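# THE GAIN FROM LOCAL BANDWIDTHS: A CONVERSE THEOREM AND AN INTEGRAL TEST

Claude

*Autonomous unpublished manuscript*

A periodic curve $g$ is observed in white noise of order $n^{-1/2}$ and estimated with a compactly supported kernel of order $k$ and of bounded variation. Let $R_n$ and $L_n$ be the exact integrated mean squared errors under optimal global and optimal local bandwidths, both subject to a fixed cap. We ask for which curves the gain $R_n/L_n$ is bounded, and how small it can be for the others. Among curves with some positive order of $L^2$-smoothness, the gain is bounded for small caps if and only if $g$ has $k$ square integrable derivatives. If $R_n=O(n^{-\rho})$ with $0<\rho<2k/(2k+1)$, then $\sum_n L_n^{1/\rho}<\infty$, however homogeneous the curve may be. This is a case of a sharp integral test for Hölder and Nikol'skii classes of order below $k$. The converse theorem and the summability carry over to equidistant regression with Lipschitz curves. The optimal bandwidths depend on $g$, and on Hölder classes of order below $k$ no estimator matches them at every curve.

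*AMS subject classifications.* Primary 62G08; secondary 62G20, 42B25.

*Key words and phrases.* Kernel regression, finitely optimal bandwidths, zero-bias bandwidths, converse theorem, integral test, sparse domination.

## 1. Introduction

We compare global and local bandwidths for curves whose smoothness may fall short of the order of the kernel. For smooth curves the comparison is due to Müller and Stadtmüller (1987). They observe $Y_i=g(t_i)+\varepsilon_i$ at $t_i=i/n$, with i.i.d. centered errors of variance $\sigma^2>0$ and with data available beyond the ends of $[0,1]$. Their estimator is

$$\hat g(t,b)=\frac1{nb}\sum_i K\Big(\frac{t-t_i}{b}\Big)Y_i. \tag{1.1}$$

Throughout, $g$ has period 1 and is square integrable on $[0,1]$. The kernel has support in $[-1,1]$, has finite total variation $V$ on $\mathbb R$, and is of order $k\ge2$:

$$\int K=1,\qquad \int x^jK(x)\,dx=0\quad(0<j<k),\qquad \beta:=\frac{(-1)^k}{k!}\int x^kK(x)\,dx\ne0.$$

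Write $K_b=b^{-1}K(\cdot/b)$ and $B_b=K_b*g-g$. In the white noise model $dY=g\,dt+\sigma n^{-1/2}dW$, the counterpart of (1.1) has mean squared error exactly $B_b(t)^2+\lambda_n/b$, where $\lambda_n=\sigma^2n^{-1}\int K^2$. We work with this expression and return to (1.1) in Lemma 2.2. Given a cap $\bar b\in(0,1/8]$, put

$$R(\lambda)=\inf_{0<b\le\bar b}\int_0^1\Big(B_b(t)^2+\frac\lambda b\Big)dt,\qquad L(\lambda)=\int_0^1\inf_{0<b\le\bar b}\Big(B_b(t)^2+\frac\lambda b\Big)dt.$$

Then $R_n=R(\lambda_n)$ and $L_n=L(\lambda_n)$ are the integrated mean squared errors (IMSE) under finitely optimal global and local bandwidths.

For $g\in\mathscr C^k$, Müller and Stadtmüller minimize leading terms. Apart from a truncation near the zeros of $g^{(k)}$, they obtain for local over global IMSE the ratio

$$\int_0^1|g^{(k)}|^{2/(2k+1)}\Big/\Big(\int_0^1|g^{(k)}|^2\Big)^{1/(2k+1)}. \tag{1.2}$$

Their Table 2 also lists gains under finitely optimal bandwidths. The largest belongs to a curve with a kink, to which (1.2) does not apply. This suggests two questions. *For which curves is the gain only a constant factor? How small can it be for the remaining curves?*

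Formula (1.2) presents the gain as a measure of spatial inhomogeneity. One might therefore expect it to stay bounded for a curve that is equally rough everywhere. This is false. In Section 3 we prove that, if $g$ has some positive order of $L^2$-smoothness and the cap is small,

$$\sup_n R_n/L_n<\infty\iff g^{(k)}\in L^2. \tag{1.3}$$

Sections 4 and 5 answer the second question. For every $g$ and every $0<\rho<2k/(2k+1)$,

$$R_n=O(n^{-\rho})\quad\Longrightarrow\quad\sum_nL_n^{1/\rho}<\infty. \tag{1.4}$$

Thus, for most $n$, local bandwidths attain the rate $(n\log n)^{-\rho}$. If $g$ is Hölder of order $s<k$, then

$$\sum_n n^{2s/(2s+1)-1}L_n<\infty. \tag{1.5}$$

Both statements are best possible: every nonincreasing sequence that passes the test is eventually exceeded by $L_n$ for some curve in the class (Theorem 5.1).

The reason is that a bias which changes sign as $b$ varies must vanish in between. A curve that is rough at some scale in some interval produces such sign changes on a fixed fraction of a neighborhood. On average, a location can escape this only boundedly often. Theorem 4.1 makes this precise by bounding $L(\lambda)$, for all $\lambda$ at once, through one family of intervals of bounded total length. Section 6 comments on the scope of the results.

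Zero-bias bandwidths were studied for smooth densities by Hazelton (1998) and Sain and Scott (2002). Devroye and Lugosi (2000) showed that, for positive kernels, no data-based variable bandwidth competes with the best one in $L^1$ uniformly over densities. For Besov classes, Lepski, Mammen and Spokoiny (1997) obtain the minimax rate $n^{-2s/(2s+1)}$ with local bandwidths. Their ideal risk replaces the bias by its maximum over smaller bandwidths and so ignores sign changes. Brown, Low and Zhao (1997) describe estimators that are superefficient at every point of certain smoothness classes. That effect is different, since (1.4) and (1.5) cover curves at which the best global bandwidth has exactly the minimax rate. I have not found (1.3)–(1.5) in the literature. The stopping construction of Section 4 is modelled on Lerner (2010), and the bound it yields resembles the ideal thresholding risk of Donoho and Johnstone (1994).

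## 2. Auxiliary results

Let $\|\cdot\|_r$ be the norm of $L^r[0,1]$, $g_\nu$ the Fourier coefficients of $g$, and $\Delta_h^k$ the $k$th difference. Let $W^k$ be the Sobolev space of periodic curves with $g^{(k)}\in L^2$. For $0<s<k$ and $1\le r\le\infty$, the Nikol'skii class $\mathscr N_r^s$ consists of the curves with

$$|g|_{s,r}:=\sup_{h>0}h^{-s}\|\Delta_h^kg\|_r<\infty.$$

For $r=\infty$ this is the Hölder–Zygmund class. With any $s>0$ we associate

$$\rho=\frac{2s}{2s+1},\qquad p=\frac2{2s+1}=2(1-\rho).$$

The letters $c,C$ denote positive constants that may change from line to line.

By Taylor's formula there is a bounded function $G$ with support in $[-1,1]$ and $\int G=1$ such that

$$K_b*f-f=\beta b^k\,G_b*f^{(k)} \tag{2.1}$$

whenever $f^{(k)}$ is locally integrable. The Fourier coefficients of $B_b$ are $(\hat K(b\nu)-1)g_\nu$. Here $\hat K(x)-1\sim\beta(2\pi ix)^k$ as $x\to0$, and $\hat K(x)\to0$ as $|x|\to\infty$. The functions $R$ and $L$ are nondecreasing, while $R(\lambda)/\lambda$ and $L(\lambda)/\lambda$ are nonincreasing.

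Define

$$D_b^\pm(t)=\max\Big(0,\min_{b\le b'\le\bar b}\pm B_{b'}(t)\Big),\qquad D_b=\max(D_b^+,D_b^-).$$

The map $b\mapsto B_b(t)$ is continuous, so $D_b(t)=\min_{b\le b'\le\bar b}|B_{b'}(t)|$ by the intermediate value theorem. Hence

$$\inf_{b'\le\bar b}\big(B_{b'}(t)^2+\lambda/b'\big)\le D_b(t)^2+\lambda/b. \tag{2.2}$$

The first lemma is of a familiar type [compare Kerkyacharian and Picard (1993)].

**LEMMA 2.1.** *For $0<s<k$, we have $R(\lambda)=O(\lambda^\rho)$ as $\lambda\to0$ if and only if $g\in\mathscr N_2^s$. If $R(\lambda)=O(\lambda^\rho)$ for some $s>k$, then $g\in W^k$.*

PROOF. Put $\Omega(b)^2=\sum|g_\nu|^2\min(1,|b\nu|^{2k})$. Then $\|B_b\|_2\le C\Omega(b)$, and by Parseval's identity $g\in\mathscr N_2^s$ is equivalent to $\Omega(b)=O(b^s)$. The choice $b=\lambda^{1-\rho}$ gives the "if" part.

If $R(\lambda)=O(\lambda^\rho)$, there is $b\ge c\lambda^{1-\rho}$ with $\|B_b\|_2^2\le C\lambda^\rho$. Since $|\hat K(x)-1|\ge1/2$ for large $|x|$, it follows that $\sum_{|\nu|\ge N}|g_\nu|^2=O(N^{-2s})$. This gives $\Omega(b)=O(b^s)$ if $s<k$, and $g\in W^k$ if $s>k$. □

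Let $\tilde R_n$ and $\tilde L_n$ be the exact IMSE of (1.1) under optimal global and local bandwidths in $[a_0/n,\bar b]$. Here $a_0\ge1$ is a sufficiently large constant depending on $K$, and $n\ge a_0/\bar b$.

**LEMMA 2.2.** *If $g$ is Hölder continuous with exponent $\alpha\le1$, then*

$$\tilde L_n+n^{-2\alpha}\asymp L_n+n^{-2\alpha},\qquad \tilde R_n+n^{-2\alpha}\asymp R_n+n^{-2\alpha}.$$

*If $\alpha\ge1/2$, then $\tilde L_n\asymp L_n$ and $\tilde R_n\asymp R_n$.*

PROOF. Comparing sums with integrals cell by cell gives

$$|E\hat g(t,b)-K_b*g(t)|\le C\big((nb)^{-1}+n^{-\alpha}\big),\qquad \operatorname{var}\hat g(t,b)=\frac{\lambda_n}b\big(1+O((nb)^{-1})\big).$$

For $nb\ge a_0$ the two mean squared errors are therefore comparable after adding $n^{-2\alpha}$, uniformly in $t$ and $b$. Bandwidths below $a_0/n$ have $\lambda_n/b\ge c$, whereas $\bar b$ has bounded risk. Discarding them changes $L_n$ and $R_n$ by at most a constant factor. Finally, all four risks are at least $c/n$. □

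## 3. Curves with bounded gain

Let $Z$ be the set of $t\in[0,1]$ such that $B_b(t)=0$ for some $b\in(0,\bar b]$.

**LEMMA 3.1.** *If $g\notin W^k$, then for each fixed $M>1$,*

$$L(\lambda)\le M^{-1}R(M\lambda)+R(\lambda/M)+o(R(\lambda)),\qquad\lambda\to0.$$

PROOF. Since $g$ is not a trigonometric polynomial, the continuous function $\|B_b\|_2$ is positive on $(0,\bar b]$. As $R(\lambda)\to0$, any optimal global bandwidth $b(\lambda)$ tends to 0 with $\lambda$.

By Fatou's lemma, $b^{-k}\|B_b\|_2\to\infty$ as $b\to0$, while each Fourier coefficient of $B_b$ is $O(b^k)$. Hence $B_b/\|B_b\|_2\to0$ weakly in $L^2$. The complement of $Z$ splits into the sets $E^\pm$ on which $\pm B_b>0$ for all $b\le\bar b$, and

$$\int_{E^\pm}D_b\le\pm\int_{E^\pm}B_b=o(\|B_b\|_2).$$

For $t\in Z$ we have $D_b(t)=0$ for all small $b$. Thus $D_b/\|B_b\|_2\to0$ in measure.

Put $b_1=b(M\lambda)$ and $b_2=b(\lambda/M)$. As $\|B_{b_1}\|_2^2\le MR(\lambda)$, there is $\epsilon=\epsilon(\lambda)\to0$ such that $F=\{D_{b_1}^2>\epsilon R(\lambda)\}$ has measure at most $\epsilon$. Outside $F$, (2.2) bounds the local risk by

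$$\epsilon R(\lambda)+\lambda/b_1\le\epsilon R(\lambda)+M^{-1}R(M\lambda).$$

On $F$ we use $b_2$, at a total cost of at most $\|B_{b_2}\|_2^2+\epsilon\lambda/b_2\le(1+\epsilon M)R(\lambda/M)$. □

**THEOREM 3.1.** *Assume that $g\in\mathscr N_2^s$ for some $s\in(0,k)$. The following are equivalent:*

(i) *$R_n/L_n$ is bounded for some cap;*

(ii) *$R_n/L_n$ is bounded for every sufficiently small cap;*

(iii) *$g\in W^k$.*

*If $g\in W^k$ is not constant and the cap is sufficiently small, then*

$$\lim_{n\to\infty}\frac{L_n}{R_n}=\int_{[0,1]\setminus Z}|g^{(k)}|^{2/(2k+1)}\Big/\Big(\int_0^1|g^{(k)}|^2\Big)^{1/(2k+1)}>0. \tag{3.1}$$

REMARKS. (i) The assumption holds for all Hölder continuous curves and all curves of bounded variation. It cannot be omitted; see the example in Section 5.

(ii) By Lemma 2.2, the equivalence holds for the estimator (1.1) when $g$ is Lipschitz, which is the standing assumption of Müller and Stadtmüller.

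(iii) As $\bar b\to0$, the limit (3.1) tends to (1.2).

PROOF. Assume (i) and $g\notin W^k$. There is $a>0$ with $L(\lambda)\ge3aR(\lambda)$ for all small $\lambda$. Fix $\rho'$ with $2k/(2k+1)<\rho'<1$, and take $M>1$ so large that

$$M\ge a^{-2},\qquad M^{-\rho}<a,\qquad (aM)^{-1}\le M^{-\rho'}.$$

Put $q_i=R(M^{-i-1})/R(M^{-i})$. By Lemma 3.1, for all large $i$,

$$2a\le(Mq_{i-1})^{-1}+q_i.$$

Suppose that $q_{i-1}\ge(aM)^{-1}$ for one such $i$. Then $q_i\ge a\ge(aM)^{-1}$, and by induction $q_j\ge a>M^{-\rho}$ for all $j\ge i$. This contradicts $R(\lambda)=O(\lambda^\rho)$. Hence $q_i<M^{-\rho'}$ for all large $i$, and $R(\lambda)=O(\lambda^{\rho'})$. Lemma 2.1 now gives $g\in W^k$, a contradiction.

Assume (iii). For constant $g$ we have $R=L$, so let $g$ be nonconstant. By (2.1), $b^{-k}B_b\to\beta g^{(k)}$ almost everywhere and in $L^2$. Moreover $b^{-k}|B_b|$ is bounded by a multiple of the Hardy–Littlewood maximal function of $g^{(k)}$, which is in $L^2$.

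For $t\in Z$ the optimal local risk is $O(\lambda)$. For $t\notin Z$, $|B_b(t)|$ is bounded away from 0 on each interval $[\delta,\bar b]$, so only small $b$ matter. For almost every such $t$, the optimal local risk divided by $\lambda^{2k/(2k+1)}$ therefore tends to

$$c_k|\beta g^{(k)}(t)|^{2/(2k+1)},\qquad c_k=\min_{\tau>0}(\tau^{2k}+\tau^{-1}).$$

The choice $b=\lambda^{1/(2k+1)}$ provides an integrable majorant, so we may integrate these limits.

As $\bar b\downarrow0$, the set $Z\cap\{g^{(k)}\ne0\}$ decreases to a null set. For small caps the numerator of (3.1) is thus positive, and in particular $\|B_b\|_2>0$ for all $b\le\bar b$. The same minimization then gives $\lambda^{-2k/(2k+1)}R(\lambda)\to c_k\|\beta g^{(k)}\|_2^{2/(2k+1)}$. This proves (3.1) and (ii). Clearly (ii) implies (i). □

## 4. Domination of the local risk by a sparse family of intervals

Let $j_0$ be the least integer with $2^{-j_0}\le\bar b$. We consider the dyadic intervals of length at most $2^{-j_0}$, taken modulo 1. For such an $I$, let $3I$ be the concentric interval of triple length. Let $P_I$ be a best $L^1(3I)$-approximation to $g$ by polynomials of degree less than $k$, and put

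$$m_I=\int_{3I}|g-P_I|,\qquad\omega_I=m_I/|I|,\qquad d_I=m_I/|I|^{1/2}.$$

Fix exponents with $2/(2k+1)<p_0\le1\le p_1<2$, and let

$$\psi(x)=\min(x^{p_0},x^{p_1}),\qquad x_I=d_I/\sqrt\lambda.$$

In this section, constants depend only on $K$, $p_0$ and $p_1$ unless indicated otherwise.

**THEOREM 4.1.** *If $\sum_Id_I^{p_1}<\infty$, there is a family $\mathcal S$ of dyadic intervals, not depending on $\lambda$, such that*

$$\sum_{I\in\mathcal S}|I|\le C,\qquad L(\lambda)\le C\lambda\Big(\frac1{\bar b}+\sum_{I\in\mathcal S}\psi(x_I)\Big)\quad\text{for all }\lambda>0. \tag{4.1}$$

REMARK. The intervals of any one generation already have total length 1. Thus $\mathcal S$ amounts to a bounded number of generations.

The proof rests on a stopping construction and three lemmas. By equivalence of norms on polynomials, for dyadic $J'\subset J$,

$$\sup_{J'}|P_{J'}-P_J|\le C|J'|^{-1}\int_{3J'}|g-P_J|. \tag{4.2}$$

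Similarly, $P_I(t)\to g(t)$ as $I$ shrinks to a Lebesgue point $t$. Since $K$ reproduces $P_I$,

$$|K_{|I|}*g-P_I|\le C\omega_I\quad\text{on }I. \tag{4.3}$$

Let $\mathcal C(J)$ consist of the maximal dyadic $J'\subset J$ with $\int_{3J'}|g-P_J|>12\omega_J|J'|$. These are proper subintervals of $J$. The uncentered maximal operator on the line has weak $(1,1)$ constant 2, so their total length is at most $|J|/2$. By maximality, (4.2) and the differentiation theorem, there is a constant $A$ such that

$$|P_{J'}-P_J|\le A\omega_J\ \text{ on each }J'\in\mathcal C(J),\qquad |g-P_J|\le A\omega_J\ \text{ a.e. on the rest of }J. \tag{4.4}$$

Call $J$ a *stop* if there is $b\in[|J|,\bar b]$ with

$$K_b*g\le P_J-A\omega_J\quad\text{on }J. \tag{4.5}$$

The family $\mathcal A$ of *active* intervals is generated by three rules.

1. The intervals of length $2^{-j_0}$ are active.
2. If $I$ is active and not a stop, its two halves are active.
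3. If $I$ is an active stop, the members of $\mathcal C(I)$ are active.

Intervals produced by rules 1 and 3 are called *roots*. Roots and active stops are called *marked*.

The maximal stops inside a root $Q$ are disjoint, and the roots they produce have total length at most $|Q|/2$. So the roots have total length at most 2, as do the active stops. Hence

$$\sum_{Q\text{ marked}}|Q|\le4. \tag{4.6}$$

By the rules, an unmarked interval is active if and only if the smallest marked interval containing it is not a stop.

**LEMMA 4.1.** *For all $\lambda>0$,*

$$\sum_{j\ge j_0}2^j\,\big|\{t\in[0,1]:D^+_{2^{-j}}(t)>(\lambda2^j)^{1/2}\}\big|\le C\sum_{I\in\mathcal A}\psi(x_I).$$

PROOF. The active intervals containing $t$ form a chain, which either shrinks to $t$ or ends at a stop. Telescoping along it with (4.2) and (4.4) gives, for almost every $t$ and every active $I\ni t$,

$$|g(t)-P_I(t)|\le C\sum_{I'\in\mathcal A,\ t\in I'\subset I}\omega_{I'}. \tag{4.7}$$

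We claim that for almost every $t$,

$$D^+_{2^{-j}}(t)\le C\sum_{I\in\mathcal A,\ t\in I,\ |I|\le2^{-j}}\omega_I. \tag{4.8}$$

Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $t$. If $I_j$ is active, (4.8) follows from (4.3) and (4.7). Otherwise the smallest active $J\supset I_j$ is a stop, and (4.5) holds with some $b>2^{-j}$. If $t$ lies in no member of $\mathcal C(J)$, then $B_b(t)\le0$ by (4.4), and the left side of (4.8) vanishes. If $t\in J'\in\mathcal C(J)$, then $J'\subset I_j$, and (4.4) gives $B_b(t)\le P_{J'}(t)-g(t)$. Now (4.7) proves the claim.

Put $\kappa=1/p_1-1/2>0$. If $D^+_{2^{-j}}(t)>(\lambda2^j)^{1/2}$, then by (4.8) some active $I\ni t$ of length $2^{-j-l}$, $l\ge0$, satisfies $\omega_I>c2^{-\kappa l}(\lambda2^j)^{1/2}$. This means $x_I>c2^{-l/p_1}$. As $2^j|I|=2^{-l}$, the sum in the lemma is at most

$$\sum_{I\in\mathcal A}\sum_{l\ge0}2^{-l}\,\mathbf 1\{2^{-l}<(x_I/c)^{p_1}\}\le C\sum_{I\in\mathcal A}\min(1,x_I^{p_1})\le C\sum_{I\in\mathcal A}\psi(x_I).\qquad\square$$

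The next lemma is the central step. In the absence of stops, the bias is nearly nonnegative. As its local mean is of order $b^k$, the curve must then behave as if it had $k$ derivatives.

Let $\mathcal J_\eta(I)$ be the set of dyadic intervals of length $\eta|I|$ contained in $3I$, and put $T_\eta(I)=\sum_{J\in\mathcal J_\eta(I)}m_J$.

**LEMMA 4.2.** *Let $\theta,\eta,\zeta$ be powers of 2 with $\eta\le\theta\le1/8$ and $\zeta\le h:=\eta^{k+1}$, and put $\xi=\zeta h^k$. If no member of $\mathcal J_\xi(I)$ is a stop, then*

$$\sum_{J\subset I,\ |J|=\theta|I|}m_J\le C\big(\theta^km_I+T_\eta(I)+h^{-k}T_\zeta(I)\big), \tag{4.9}$$

*where $C$ does not depend on $\theta,\eta,\zeta$.*

PROOF. Rescale so that $I=[0,1]$, and replace $g$ by $(g-P_I)\mathbf 1_{3I}$. This affects none of the local quantities used below. Now $\int|g|=m:=m_I$. Put $U=[-1/2,3/2]$.

*Step 1: the negative part of the bias.* Let $J\subset U$ be dyadic of length $\xi$, and let $J^*\supset J$ be dyadic of length $\zeta$. Since $J$ is not a stop and $h\ge\xi$, there is $y\in J$ with $K_h*g(y)>P_J(y)-A\omega_J$. For $x\in J$ it follows that

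$$-B_h(x)\le|g-P_{J^*}|(x)+|P_{J^*}-P_J|(y)+A\omega_J+\int_J\big(|P_{J^*}'|+|(K_h*g)'|\big).$$

The second and third terms are at most $C\xi^{-1}\int_{3J}|g-P_{J^*}|$, by (4.2) and the definition of $\omega_J$. Furthermore,

$$\int_{J^*}|P'_{J^*}|\le C\zeta^{-1}\int_{3J^*}|g|,\qquad\int|(K_h*g)'|\le Vm/h.$$

Integrating over $x\in J$ and summing over $J$, we obtain

$$\int_U\max(0,-B_h)\le CT_\zeta+C(\xi/\zeta+\xi/h)m\le C(T_\zeta+h^km).$$

*Step 2: the absolute bias.* Fix a smooth $\phi$ with $\mathbf 1_{[-1/4,5/4]}\le\phi\le\mathbf 1_U$. Moving the convolution onto $\phi$ shows that $|\int\phi B_h|\le Ch^km$. Since $|B_h|=B_h+2\max(0,-B_h)$, Step 1 gives

$$\int_{-1/4}^{5/4}|B_h|\le C(T_\zeta+h^km). \tag{4.10}$$

*Step 3: smoothing.* Fix a smooth kernel $\Phi$ with support in $[-1,1]$ that reproduces polynomials of degree less than $k$. Put $u=\Phi_\eta*g$ and $U'=[-\theta,1+\theta]$. On a dyadic $J$ of length $\eta$ we have $\int_J|g-u|\le Cm_J$, so $\int_{U'}|g-u|\le CT_\eta$. By (2.1),

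$$\beta h^k\,G_h*u^{(k)}=\Phi_\eta*B_h.$$

Also,

$$\int|u^{(k)}-G_h*u^{(k)}|\le Ch\int|u^{(k+1)}|\le Ch\eta^{-k-1}m=Cm.$$

Together with (4.10) this yields $\int_{U'}|u^{(k)}|\le C(m+h^{-k}T_\zeta)$.

For $J\subset I$ of length $\theta$, a Taylor expansion of $u$ gives

$$m_J\le\int_{3J}|g-u|+C\theta^k\int_{3J}|u^{(k)}|.$$

Summation over $J$ proves (4.9). □

**LEMMA 4.3.** *The numbers $\theta,\eta,\zeta$ can be chosen, depending only on $K,p_0,p_1$, so that (4.9) implies, for every $\lambda$,*

$$\sum_{J\subset I,\ |J|=\theta|I|}\psi(x_J)\le\frac1{14}\Big(\psi(x_I)+\sum_{J\in\mathcal J_\eta(I)}\psi(x_J)+\sum_{J\in\mathcal J_\zeta(I)}\psi(x_J)\Big). \tag{4.11}$$

PROOF. The function $\psi$ is increasing and satisfies

$$\psi(a)\psi(x)\le\psi(ax)\le\max(a^{p_0},a^{p_1})\psi(x).$$

In particular $\psi(x+y+z)\le9(\psi(x)+\psi(y)+\psi(z))$. Put $\delta=\min(p_0/2,\,1-p_1/2)>0$. For nonnegative $y_1,\dots,y_N$ with sum $S$, we claim that

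$$\sum\psi(y_i)\le N^{1-p_0}\psi(S),\qquad\psi(N^{-1/2}S)\le4N^{-\delta}\sum\psi(y_i). \tag{4.12}$$

We may assume $S>0$. The first inequality follows from $\psi(y_i)\le(y_i/S)^{p_0}\psi(S)$ and concavity.

For the second, put $u_i=N^{1/2}y_i/S$. Then $\sum\psi(y_i)\ge\psi(N^{-1/2}S)\sum\psi(u_i)$ and $\sum u_i=N^{1/2}$. If the $u_i\ge1$ carry at least half of this total, then $\sum\psi(u_i)\ge(N^{1/2}/2)^{p_0}$. Otherwise the $u_i<1$ do, and $\sum\psi(u_i)\ge N^{1-p_1}(N^{1/2}/2)^{p_1}$. Both lower bounds are at least $N^\delta/4$.

Dividing (4.9) by $(\lambda\theta|I|)^{1/2}$ gives

$$\sum_{J\subset I,\ |J|=\theta|I|}x_J\le C\Big(\theta^{k-1/2}x_I+(\eta/\theta)^{1/2}\sum_{\mathcal J_\eta(I)}x_J+h^{-k}(\zeta/\theta)^{1/2}\sum_{\mathcal J_\zeta(I)}x_J\Big).$$

The three sums have $1/\theta$, $3/\eta$ and $3/\zeta$ terms. By (4.12), the left side of (4.11) is at most

$$C\theta^{p_0(k+1/2)-1}\psi(x_I)+C(\theta)\,\eta^\delta\sum_{\mathcal J_\eta(I)}\psi(x_J)+C(\theta,\eta)\,\zeta^\delta\sum_{\mathcal J_\zeta(I)}\psi(x_J).$$

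Since $p_0(k+1/2)>1$, it suffices to take first $\theta$, then $\eta$, then $\zeta$ small. □

PROOF OF THEOREM 4.1. Fix $\theta,\eta,\zeta$ as in Lemma 4.3, and let $\xi$ be as in Lemma 4.2. Call $I$ *good* if every dyadic $J\subset3I$ with $\xi|I|\le|J|\le|I|$ is active and not a stop. Let $\mathcal S^+$ consist of the active $J$ for which the ancestor of length $|J|/\theta$ is either longer than $2^{-j_0}$ or not good.

The sum $\Sigma=\sum_{J\in\mathcal A}\psi(x_J)$ is finite by assumption. Add (4.11) over all good $I$. Only active intervals occur on the right, each at most $1+3+3$ times. Therefore $\Sigma\le\sum_{\mathcal S^+}\psi(x_J)+\Sigma/2$, that is,

$$\sum_{J\in\mathcal A}\psi(x_J)\le2\sum_{J\in\mathcal S^+}\psi(x_J). \tag{4.13}$$

Next we bound the total length of $\mathcal S^+$. Let $I$ contain an active interval of length $\theta|I|$. Suppose that no marked $Q$ with $|Q|\ge\xi|I|$ has an endpoint in the closure of $3I$. Then each such $Q$ either contains $3I$ or misses it. Consequently all dyadic $J\subset3I$ with $\xi|I|\le|J|\le|I|$ are unmarked, and the smallest marked interval containing them is the same. One of them is active, so all are. Being active and unmarked, none is a stop. Thus $I$ is good.

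So every ancestor that is not good has, in the closure of its triple, an endpoint of a marked $Q$ with $|I|\le|Q|/\xi$. For a given $Q$ there are at most eight such $I$ of each length, and their total length is at most $16|Q|/\xi$. By (4.6),

$$\sum_{J\in\mathcal S^+}|J|\le64/\xi+\log_2(1/\theta).$$

Repeat the construction for $-g$ to obtain $\mathcal S^-$, and put $\mathcal S=\mathcal S^+\cup\mathcal S^-$. Apply (2.2) with $b=2^{-j}$, where $j\ge j_0$ is the first index for which $D_{2^{-j}}(t)^2\le\lambda2^j$. The optimal local risk at $t$ is then at most

$$2\lambda2^{j_0}+4\lambda\sum_{j\ge j_0}2^j\,\mathbf 1\{D_{2^{-j}}(t)^2>\lambda2^j\}.$$

Integrate over $t$, and apply Lemma 4.1 and (4.13) to $g$ and to $-g$. This gives (4.1). □

## 5. An integral test

**THEOREM 5.1.** *Let $0<s<k$ and $1\le r\le\infty$ with $r>p$, and put $\gamma=(1-p/r)^{-1}$.*

(i) *If $|g|_{s,r}\le\Lambda$, then*

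$$\sum_{n\ge\bar b^{-(2s+1)}}\frac1n\,(n^\rho L_n)^\gamma\le C, \tag{5.1}$$

*where $C$ depends only on $K,s,r,\sigma,\Lambda$. In particular it does not depend on the cap.*

(ii) *If $a_n>0$ is nonincreasing and $\sum n^{-1}(n^\rho a_n)^\gamma<\infty$, there is a continuous $g\in\mathscr N_r^s$ with $L_n/a_n\to\infty$.*

REMARKS. (i) For $r=\infty$ we have $\gamma=1$, which gives (1.5). For $r=2$ we have $\gamma=1/\rho$, and Lemma 2.1 gives (1.4) together with its sharpness. By Theorem 3.1, (1.4) fails at $\rho=2k/(2k+1)$.

(ii) Since $L_n$ is monotone, (5.1) implies $L_n=o(n^{-\rho})$. By Kronecker's lemma it also implies

$$L_n=o\big(n^{-\rho}(\log n)^{-1/\gamma}\big) \tag{5.2}$$

along a set of $n$ of logarithmic density one. By part (ii), the exponent $1/\gamma$ cannot be increased.

(iii) The Weierstrass curve $\sum_j2^{-js}\cos(2\pi2^jt)$ lies in $\mathscr N_\infty^s$. It has $\|B_b\|_2\ge cb^s$ and hence $R_n\asymp n^{-\rho}$. Its gain $R_n/L_n$ thus tends to infinity, and does so faster than $\log n$ for most $n$.

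(iv) By Lemma 2.2, (1.4) holds for the estimator (1.1) if $g$ is Lipschitz. So does (1.5), for every continuous $g\in\mathscr N_\infty^s$, because such a curve is Hölder continuous with an exponent $\alpha>\rho/2$.

For part (ii) we need curves on which sign changes of the bias are of no help.

**LEMMA 5.1.** *Let $\mu_i,w_i,H_i$ be positive numbers with*

$$\sum\mu_i\le1/8,\qquad w_i\le\mu_i/3,\qquad\sum H_i\mu_i^{-k}\le3^{-k}\Big/\int|K|.$$

*There is a continuous curve $g=f_*+\sum f_i$, with $f_*$ and all $f_i$ smooth, such that*

$$\|f_i^{(l)}\|_r\le CH_i\mu_i^{1/r}w_i^{-l}\qquad(0\le l\le k,\ 1\le r\le\infty),$$

*and such that, for all $i$, all $\lambda$ and all caps,*

$$L(\lambda)\ge c\mu_i\min(H_i^2,\lambda/w_i). \tag{5.3}$$

PROOF. Let $f_*$ be smooth and periodic, with $f_*(x)=-x^k/(k!\beta)$ on $[-1/8,1/4]$. Its bias on $[0,1/8]$ is $-b^k$. Let $\chi$ be smooth with support in $[0,1]$, $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ on $[1/4,1/2]$.

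Choose disjoint intervals $U_i\subset[0,1/8]$ of lengths $\mu_i$. Let $f_i$ consist of $\lfloor\mu_i/(3w_i)\rfloor$ adjacent translates of $H_i\chi(\cdot/w_i)$, placed in the middle third of $U_i$ and extended periodically. The norm bounds follow, and $F_i=\{t\in U_i:f_i(t)=H_i\}$ has measure at least $\mu_i/24$.

Let $t\in F_i$. For $l\ne i$ we have $K_b*f_l(t)=0$ unless $b\ge\mu_l/3$. Hence

$$\sum_{l\ne i}|K_b*f_l(t)|\le\int|K|\cdot\sum_lH_l(3b/\mu_l)^k\le b^k.$$

A primitive of $f_i$ is bounded by $H_iw_i$, so $|K_b*f_i|\le VH_iw_i/b$. It follows that $B_b(t)\le-H_i/2$ whenever $b\ge2Vw_i$. For smaller $b$ the variance is at least $\lambda/(2Vw_i)$. This proves (5.3). □

PROOF OF THEOREM 5.1. (i) Whitney's theorem, in the form with averaged moduli of smoothness [DeVore and Lorentz (1993), Chapter 6, Sections 4 and 5], states that

$$m_I\le\frac C{|I|}\int_0^{|I|}\int_{3I}|\Delta_h^kg(x)|\,dx\,dh.$$

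By Hölder's inequality, for each dyadic length $\ell$,

$$\Big(\sum_{|I|=\ell}d_I^r\Big)^{1/r}\le C\ell^{1/p-1/r}, \tag{5.4}$$

with a maximum on the left if $r=\infty$.

As $2/(2k+1)<p<2$, we can choose $p_0<p<p_1$ in Section 4. With $u=\min(p_1,r)>p$, (5.4) gives $\sum_{|I|=\ell}d_I^u\le C\ell^{u/p-1}$. Hence $\sum_Id_I^{p_1}<\infty$, and Theorem 4.1 applies.

For $m\in\mathbb Z$, let $N_m$ be the number and $\mu_m$ the total length of the $I\in\mathcal S$ with $2^{-m}<d_I^2\le2^{-m+1}$. Then $\sum\mu_m\le C$. For $r<\infty$ and any $\ell>0$, count separately the intervals longer than $\ell$ and the others. By (5.4),

$$N_m\le\mu_m/\ell+C2^{mr/2}\ell^{r/p-1}.$$

If $\mu_m>0$, the choice $\ell=\mu_m^{p/r}2^{-mp/2}$ gives

$$N_m\le C\mu_m^{1/\gamma}2^{mp/2}.$$

For $r=\infty$ the same bound holds, since each interval counted has length at least $c2^{-mp/2}$.

Insert this into (4.1) with $\lambda=2^{-i}$:

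$$2^{i\rho}L(2^{-i})\le C\,\frac{2^{-ip/2}}{\bar b}+C\sum_m\mu_m^{1/\gamma}\,2^{-(i-m)p/2}\,\psi(2^{(i-m)/2}).$$

Because $p_0<p<p_1$, the last sum is the convolution of $(\mu_m^{1/\gamma})$ with a summable sequence. Its $\ell^\gamma$ norm is therefore bounded. The first term also has bounded $\ell^\gamma$ norm over the range $2^{i+1}\ge\bar b^{-(2s+1)}$. Since $L_n\le CL(2^{-i})$ for $2^i\le n<2^{i+1}$, (5.1) follows.

(ii) The sequence $y_i=(2^{i\rho}a_{2^i})^\gamma$ is summable. Choose a summable $y_i'$ with $y_i'/y_i\to\infty$. For a small $\epsilon>0$, put

$$\mu_i=\sum_m2^{-\epsilon|i-m|}y'_m,\qquad w_i=\mu_i^{p/r}2^{-ip/2},\qquad H_i=(2^iw_i)^{-1/2}=\mu_i^{-p/(2r)}2^{-i\rho/2}.$$

Then $\mu_i$ is summable, $\mu_i\ge y_i'$, and $2^{-\epsilon}\le\mu_{i+1}/\mu_i\le2^\epsilon$. If $\epsilon$ is small, each of the sequences $w_i$, $w_i/\mu_i$ and $H_i\mu_i^{-k}$ has successive ratios bounded by a constant less than 1. Lemma 5.1 thus applies to the indices $i\ge i_0$, for $i_0$ large.

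As $H_i\mu_i^{1/r}=w_i^s$, we have

$$\sum_i\|\Delta_h^kf_i\|_r\le C\sum_iw_i^s\min\big(1,(h/w_i)^k\big)\le Ch^s.$$

So $g\in\mathscr N_r^s$. For $2^i\le n<2^{i+1}$, (5.3) yields

$$L_n\ge c\mu_iH_i^2=c\mu_i^{1/\gamma}2^{-i\rho}\ge c(y_i'/y_i)^{1/\gamma}a_n.\qquad\square$$

EXAMPLE. The smoothness assumption of Theorem 3.1 is needed. In Lemma 5.1 take $\mu_i=2^{-i}$, $H_i=2^{-(k+1)i}$ and $w_i=2^{-2^i}$ for large $i$, and put $e_i=\mu_iH_i^2$. For $H_{i+1}^2w_{i+1}<\lambda\le H_i^2w_i$, (5.3) gives $L(\lambda)\ge ce_i$. The global bandwidth $b=w_i/\mu_i$ has $\lambda/b\le e_i$ and

$$\|B_b\|_2\le Cb^k\Big(1+\sum_{l<i}w_l^{-k}\Big)+C\sum_{l\ge i}e_l^{1/2}\le Ce_i^{1/2}.$$

So the gain is bounded. But $L(\lambda)$ does not decay like any power of $\lambda$, and hence $g\notin W^k$.

Müller and Stadtmüller truncate local bandwidths at a multiple of the global one. The effect found here persists under a truncation of this kind, so it is not an artifact of bandwidths that stay large. Let $L_n^M$ denote $L_n$ for the cap $Mn^{-1/(2s+1)}$.

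**COROLLARY 5.1.** *Under the assumptions of Theorem 5.1(i), let $M\ge2$ and let $N\ge(8M)^{2s+1}$ be an integer. The mean of $(n^\rho L_n^M)^\gamma$ over $N\le n\le M^{2s+1}N$, with weights proportional to $1/n$, is at most $C/\log M$.*

PROOF. In this range $Mn^{-1/(2s+1)}\ge N^{-1/(2s+1)}$. Apply (5.1) with $\bar b=N^{-1/(2s+1)}$, and note that $\sum1/n\ge(2s+1)\log M$ over the range. □

Our last result combines (5.2) with the usual argument for individual lower bounds [compare Györfi et al. (2002), Chapter 3]. In contrast to a worst-case bound, the curve does not change with $n$.

**COROLLARY 5.2.** *Let $0<s<k$. For any sequence of estimators $\tilde g_n$ in the white noise model there is $g\in\mathscr N_\infty^s$ with*

$$\limsup_{n\to\infty}\frac{E\|\tilde g_n-g\|_2^2}{L_n\log n}=\infty.$$

PROOF. Let $\varphi_{jm}$ be periodized orthonormal wavelets that are compactly supported and of class $\mathscr C^k$. For independent uniform signs $z_{jm}$, the curve $g_z=\sum2^{-j(s+1/2)}z_{jm}\varphi_{jm}$ lies in $\mathscr N_\infty^s$.

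Given $n$, take the least $j$ with $2^j\ge n^{1/(2s+1)}$. Let $X_n(z)\in[0,1]$ be the average over $m$ of the probability, under $g_z$, that the sign of $\langle\tilde g_n,\varphi_{jm}\rangle$ differs from $z_{jm}$. The risk at $g_z$ is at least $cn^{-\rho}X_n(z)$. Deciding one sign amounts to testing two normal means a bounded number of standard deviations apart. So the mean of $X_n$ over $z$ is at least some $c_1>0$.

By Fatou's lemma there is $z$ with $\limsup_N(\log N)^{-1}\sum_{n\le N}X_n(z)/n\ge c_1$. Hence $X_n(z)\ge c_1/2$ on a set of positive upper logarithmic density. This set has infinite intersection with the set on which (5.2) holds, and $\gamma=1$. □

## 6. Discussion

The classical comparison covers, up to the passage from $\mathscr C^k$ to $W^k$, every curve of positive smoothness for which the gain is a constant factor. For the other curves of positive smoothness the gain is unbounded, although Theorem 3.1 does not assert that it tends to infinity. It does tend to infinity when $R_n\asymp n^{-\rho}$ with $0<\rho<2k/(2k+1)$.

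The curves that are least favorable for local bandwidths are not the homogeneous ones. The extremal curves in Theorem 5.1(ii) place each frequency on its own short interval, like a chirp. Part (i) shows that superposing the frequencies at the same locations cannot produce a larger order of risk.

These are statements about bandwidths chosen with knowledge of $g$. Finitely optimal local bandwidths are a natural benchmark in simulations. For rough curves, Corollary 5.2 shows that they can exaggerate what a data-based method can achieve by more than a logarithmic factor.

Lemma 2.2 uses only the order of the variance. Its conclusions therefore hold also for heteroscedastic errors whose variances are bounded away from 0 and $\infty$. Estimation of derivatives and multivariate designs are not treated here.
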